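# A Simple Range-Efficient Algorithm for $F_0$ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bounds of Sun and Poon for range-efficient $F_0$ estimation. On a word RAM, a single algorithm $(\varepsilon,\delta)$-approximates the size of the union of an insertion-only stream of intervals in $[1,U]$. It uses $O(\frac1{\varepsilon^2}\log U\log\frac1\delta)$ bits and $O(\log U\log\frac1\delta)$ worst-case time per interval, which meets the bounds of both of their algorithms at once. It puts one random point in every dyadic block and remembers the first $O(1/\varepsilon^2)$ blocks whose points are covered. The same analysis recovers their result for the Max-Dominance Norm Problem.

## 1 Introduction

**Problem.** Intervals of integers $r_1,\dots,r_n\subseteq[1,U]$ arrive one at a time, each given by its endpoints. Write $A$ for their union and $F_0=|A|$. An algorithm *$(\varepsilon,\delta)$-approximates* $F_0$ if its output $Z$ satisfies $\Pr[|Z-F_0|>\varepsilon F_0]<\delta$. We take $0<\varepsilon,\delta\le\frac12$. The stream and the moment of the query are fixed independently of the random bits. Space is counted in bits. Time is counted on a word RAM, where memory accesses and arithmetic on $O(\log U)$-bit integers have unit cost.

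**Motivation.** Triangle counting in graph streams [2] and the max-dominance norm [13] reduce to range-efficient $F_0$ estimation. For single items, the distinct elements problem has a textbook solution by hashing. For intervals, the fast solutions must also locate the sampled points of an interval without looking at the others, and most of their work goes into this step. We choose the sample so that this step is immediate.

**Related works.** Bar-Yossef, Kumar and Sivakumar [2] gave the first range-efficient algorithm. Pavan and Tirthapura [13] sample with $(ax+b)\bmod p$ and count the sampled points of an interval by a Euclid-like recursion. Sun and Poon [14] improve the worst-case update time by combining that recursion with modular inverses, a binary search over sampling levels, and balanced search trees. These two papers are the closest to ours.

Other ways to find the sampled points use linear systems over $\mathbb F_2$ (Tirthapura and Woodruff [17]) or integer convex hulls (Gudmundsson and Pagh [9]). Meel, Vinodchandran and Chakraborty [11] have a simple algorithm without hashing for much more general sets, and Bhore et al. [3] extend it to sliding windows. The update bounds of these last two algorithms contain a factor $1/\varepsilon^2$ and grow with the stream length, so they do not give the bounds of [14].

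Our ingredients are classical. Taking one random point per cell is stratified sampling [10]. Keeping the first $k$ elements of a set is the bottom-$k$ sketch [1]. The analysis of a sampling level chosen from the data follows Gibbons and Tirthapura [8], as do the analyses in [13,14]. The hash function is Dietzfelbinger's [6], and spreading a computation over later updates is standard [12]. Our contribution is to use stratified samples at all scales under one common cutoff. We have not seen this applied to the problem before.

**Results.** (1) We prove the following theorem.

**Main Theorem.** *In the model above, there is a one-pass algorithm that $(\varepsilon,\delta)$-approximates $F_0$, uses $O(\frac1{\varepsilon^2}\log U\log\frac1\delta)$ bits, and spends $O(\log U\log\frac1\delta)$ time on each interval in the worst case.*

This gives all the space, time and accuracy guarantees of Theorems 2–6 of [14]; see Table 1. The proof needs only sorting, merging and elementary tail inequalities. It uses no primes, no Euclid-like recursion and no search trees.

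The theorems of [14] do not bound the time to report the estimate. Our basic algorithm takes $O(\frac1{\varepsilon^2}\log U\log\frac1\delta)$ time for this. An optional revision, which does use search trees, takes $O(\log\frac1\delta)$.

(2) Our probabilistic lemma, applied to priority sampling, also gives Theorem 7 of [14] on the max-dominance norm.

**Table 1.** Time per interval, omitting a common factor $\log\frac1\delta$. The first three rows are as stated in [14], and $\tilde O$ hides factors of $\log\log U$. All rows have the same space bound.

| Algorithm | Worst case | Amortized |
|---|---|---|
| Pavan and Tirthapura [13] | $O(\frac1{\varepsilon^2}\log^2U)$ | $O(\log\frac U\varepsilon)$ |
| Sun and Poon [14] | $\tilde O(\frac1{\varepsilon^2}+\log U)$ | $\tilde O(\log\frac U\varepsilon)$ |
| Sun and Poon [14], revised | $O(\log\frac1\varepsilon\log U)$ | $O(\log\frac1\varepsilon\log U)$ |
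| This paper | $O(\log U)$ | $O(\log U)$ |

## 2 Preliminaries

After shifting and rounding up, the universe is $\{0,\dots,U-1\}$ with $U=2^w$ and $w\ge1$. Our estimates are integers, so an estimate with relative error at most $\frac1{2U}$ is exact. We may therefore assume $\varepsilon\ge\frac1{2U}$. Set
$$k=\lceil 288/\varepsilon^2\rceil ,$$
so that $\log k=O(\log U)$.

**Hash functions.** Draw $a$ and $b$ independently and uniformly from $\{0,\dots,U^2-1\}$, and let
$$h(i)=\Big\lfloor \frac{(ai+b)\bmod U^2}{U}\Big\rfloor .$$
This function takes $O(1)$ time to evaluate. We include the proof of its known property [6].

**Lemma 1.** *The values $h(0),\dots,h(U-1)$ are uniform on $\{0,\dots,U-1\}$ and pairwise independent.*

*Proof.* Fix $i\ne i'$. The residue $v=(ai+b)\bmod U^2$ is uniform and independent of $a$. In particular $h(i)$ is uniform. The number $g=\gcd(i'-i,U^2)$ is a power of two smaller than $U$, so it divides $U$. Given $v$, the residue $(ai'+b)\bmod U^2=(v+a(i'-i))\bmod U^2$ is uniform on a congruence class modulo $g$. That class has $U/g$ members in each segment $[sU,(s+1)U)$. Hence $h(i')$ is uniform given $v$, and $v$ determines $h(i)$. $\square$

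## 3 Algorithm for Range-Efficient $F_0$ Estimation

For each *level* $j\in\{0,\dots,w\}$, cut the universe into *blocks* of length $2^j$. Block $(j,i)$ is $[i2^j,(i+1)2^j)$, and it contains one random point, its *probe*
$$p(j,i)=i2^j+\big(h(i)\bmod 2^j\big).$$
A set $X$ *hits* a block if it contains the probe of that block. Let $N_j$ be the number of blocks of level $j$ hit by $A$. We will estimate $F_0$ by $2^jN_j$ for a suitable $j$.

Order the blocks by decreasing level, and from left to right within a level. Let $S(X)$ be the list of the first $k$ blocks hit by $X$, or of all such blocks if there are fewer. A block among the first $k$ hit by $X\cup Y$ is among the first $k$ hit by whichever of $X,Y$ contains its probe. Therefore
$$S(X\cup Y)\text{ consists of the first }k\text{ distinct entries of the merge of }S(X)\text{ and }S(Y). \tag{1}$$

Two features make this sample convenient. An interval hits every block that it contains, so hits are easy to find. Also, the expected number of hits halves at each level, so we can afford to store all the high levels together. The samples at different levels need not be nested.

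**Calculating $S(X)$.** Let $X$ be the union of at most $k$ given intervals. The procedure `Scan` is as follows.

1. Sort the intervals and combine overlapping ones, so that they become disjoint.
2. For $j=w,\dots,0$, for each interval $[x,y]$ from left to right, and for $i=\lfloor x/2^j\rfloor,\dots,\lfloor y/2^j\rfloor$, test whether $x\le p(j,i)\le y$. If so, output $(j,i)$. Stop as soon as $k$ blocks have been output.

**Theorem 1.** *`Scan` computes $S(X)$ in $O(k\log U)$ time and $O(k)$ words.*

*Proof.* The probe of a block hit by $X$ lies in exactly one of the disjoint intervals, and that interval meets the block. Within a level, the probes increase with $i$. So Step 2 outputs the hit blocks once each and in order.

At most $k$ tests succeed. For a given level and interval, only the first and last tests can fail, because the other blocks lie inside the interval. Thus there are at most $k+2k(w+1)$ tests. Step 1 takes $O(k\log k)=O(k\log U)$ time. $\square$

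**Algorithm and complexity analysis.** The algorithm stores $a$, $b$, two buffers of $k$ intervals each, and a list $S$ that is initially empty. Each arriving interval is appended to the current buffer. When that buffer is full, its contents form a *batch*, and we switch to the other buffer. We then run `Scan` on the batch and merge the result into $S$ by (1). This job is spread evenly over the next $k$ arrivals, so it ends before its buffer is needed again.

To answer a query, finish the pending job and process the partly filled buffer in the same way, working on a copy of the state. This yields $S(A)$. Define
$$\ell=\min\{j: N_j+N_{j+1}+\dots+N_w<k\}, \tag{2}$$
which exists because $N_w\le1$. If $S(A)$ has fewer than $k$ entries, then $\ell=0$. Otherwise $\ell$ is one more than the level of its last entry. In both cases $S(A)$ contains every hit block of level $\ell$, so we can compute the estimate
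$$Z=2^\ell N_\ell .$$

We run $R$ independent copies, where $R$ is the least odd integer above $18\ln\frac1\delta$, and report the median of their estimates.

**Theorem 2.** *The algorithm uses $O(\frac1{\varepsilon^2}\log U\log\frac1\delta)$ bits.*

*Proof.* Each copy holds $O(k)$ integers of $O(\log U)$ bits. $\square$

**Theorem 3.** *The worst-case time per interval is $O(\log U\log\frac1\delta)$. A query takes $O(\frac1{\varepsilon^2}\log U\log\frac1\delta)$ time.*

*Proof.* By Theorem 1 and (1), a job takes $O(k\log U)$ steps for every outcome of $a,b$. In each copy, an arrival performs a $1/k$ share of one job, and a query performs at most two jobs. $\square$

**Revised algorithm implementation.** This part only speeds up queries and is not needed for the Main Theorem. The correctness proof below covers every level $j\le\ell$. Since hits only accumulate, $\ell$ never decreases, so we may answer with an earlier value of $\ell$.

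**Theorem 4.** *With the same space and worst-case update bounds, each copy can maintain $2^jN_j$ for some $j\le\ell$. A query then takes $O(\log\frac1\delta)$ time.*

*Proof.* At a fixed level, the blocks hit by an interval form a possibly empty run of consecutive indices, found by testing two probes. Store a union of such runs as disjoint runs in a red-black tree, with the total run length of each subtree at its root. To insert a run, split off the runs that it meets, replace them and the new run by their union, and join the pieces. Splitting and joining take logarithmic worst-case time [15, Chapter 4]. So an insertion into a tree of $O(k)$ runs takes $O(\log k)$ time and allocates one node.

Call the arrival of the $q$th batch *phase $q$*. The list $S$ for batches $1,\dots,q$ is ready at the end of phase $q+1$. Let $j$ be its value of (2). During phase $q+2$, build a tree for level $j$ from the level-$j$ entries of that list, the intervals of batch $q+1$, and the arriving intervals. Three insertions per arrival suffice. During phase $q+3$, keep inserting the arriving intervals. Throughout this phase the root holds the current $N_j$, and we use it to answer queries. Afterwards discard the tree. In phases 1–3, use one tree for level $0$.

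Only $O(1)$ trees, lists and batches are kept at any time. Each tree receives at most $4k$ insertions, so it fits in a reusable array of $O(k)$ words without reclaiming deleted nodes. The extra time per arrival is $O(\log k)=O(\log U)$ per copy. The median of the $R$ estimates is found in $O(R)$ time [4]. $\square$

**Correctness proof.**

**Lemma 2.** *We have $N_0=F_0$. For every level $j$, $\mathrm E[N_j]=F_0/2^j$ and $\mathrm{Var}[N_j]\le F_0/2^j$.*

*Proof.* At level $0$ every point is a probe. By Lemma 1, the probes of level $j$ are uniform in their blocks and pairwise independent. A block $B$ of this level is therefore hit with probability $|A\cap B|/2^j$, and these probabilities sum to $F_0/2^j$. A sum of pairwise independent indicators has variance at most its mean. $\square$

**Lemma 3.** *Let $0\le F\le2^w$. Let $N_0,\dots,N_w$ be any nonnegative random variables with $N_0=F$, $\mathrm E[N_j]=F/2^j$ and $\mathrm{Var}[N_j]\le F/2^j$. There is a level $t\le w$ such that, with probability greater than $\frac23$,*
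$$N_t+\dots+N_w<k\qquad\text{and}\qquad|2^jN_j-F|\le\varepsilon F\ \text{ for all }j\le t .$$

*Proof.* Let $t\ge0$ be the least integer with $2^t\ge12F/k$. Then $t\le w$, since $k\ge12$. The sum $N_t+\dots+N_w$ has mean at most $2F/2^t\le k/6$. By Markov's inequality, the first condition fails with probability at most $\frac16$.

If $t=0$, the second condition always holds. Otherwise $2^t<24F/k$. By Chebyshev's inequality and a union bound, the second condition then fails with probability at most
$$\sum_{j=1}^t\frac{2^j}{\varepsilon^2F}<\frac{2^{t+1}}{\varepsilon^2F}<\frac{48}{\varepsilon^2k}\le\frac16 .\qquad\square$$

**Theorem 5.** *The algorithm and its revision both $(\varepsilon,\delta)$-approximate $F_0$.*

*Proof.* By Lemma 2, we may apply Lemma 3 with $F=F_0$. On the event of that lemma, (2) gives $\ell\le t$. Each copy returns $2^jN_j$ for some $j\le\ell$, so on this event its error is at most $\varepsilon F_0$. Thus each copy fails with probability less than $\frac13$. The median fails only if at least half of the copies do. By Hoeffding's inequality, this has probability at most $e^{-R/18}<\delta$. $\square$

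Theorems 2, 3 and 5 prove the Main Theorem.

## 4 Extension: Max-Dominance Norm Problem

Here several streams, each with $m$ entries in $[1,U]$, are interleaved arbitrarily. An update $(c,v)$ reports a value $v$ in position $c\in\{0,\dots,m-1\}$ of one of the streams. Let $M_c$ be the largest value seen in position $c$, or $0$ if there is none. The goal is to estimate $D=\sum_cM_c$.

The algorithm below is priority sampling, due to Duffield, Lund and Thorup [7]. Thorup [16] analyzed it under pairwise independence, and Cohen [5] uses such samples for sums of maxima. We include it to show that Lemma 3 also covers Theorem 7 of [14].

**Theorem 6.** *With unit-cost operations on $O(\log(mU))$-bit words, $D$ can be $(\varepsilon,\delta)$-approximated in $O(\frac1{\varepsilon^2}(\log m+\log U)\log\frac1\delta)$ bits and $O(\log\frac1\varepsilon\log\frac1\delta)$ worst-case time per update.*

*Proof.* Use Section 2 with the least power of two $2^w\ge mU$ as the universe size, and put $u_c=h(c)/2^w$. For $0\le j\le w$ define
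$$n_j(c)=\lceil M_c/2^j-u_c\rceil,\qquad N_j=\sum_cn_j(c).$$
Let $f$ be the fractional part of $M_c/2^j$. Then $n_j(c)$ is $\lfloor M_c/2^j\rfloor$ plus the indicator of $u_c<f$. This event has probability $f$, because $f$ is a multiple of $2^{-w}$. So $n_j(c)$ has mean $M_c/2^j$ and variance at most $f\le M_c/2^j$, and $n_0(c)=M_c$. By pairwise independence, Lemma 3 applies with $F=D$.

Order the positions seen so far by increasing $u_c/M_c$, breaking ties by $c$. Store the first $k$ with their values $M_c$ in two balanced trees, one in this order and one indexed by $c$. On an update $(c,v)$, if $c$ is stored, raise its value to $v$ when $v$ is larger. Otherwise insert $c$ with value $v$, and remove the last position if there are now $k+1$. This takes $O(\log k)$ time. It is correct because ratios never increase, and a previously discarded position that returns with $v\le M_c$ is discarded again at once.

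At a query, take the least $j\le w$ for which fewer than $k$ stored positions have $n_j(c)>0$, returning $0$ if there is no such $j$. For a position that has been seen, $n_j(c)>0$ is equivalent to $u_c/M_c<2^{-j}$. These positions therefore form an initial segment of the order, and all of them are stored. Return $2^jN_j$. On the event of Lemma 3 we have $N_t<k$, so $j\le t$ and the error is at most $\varepsilon D$. Take the median of $R$ copies as before. $\square$

## 5 Further Work

Our argument uses two restrictions of the problem. First, there are no deletions, so a block dropped from $S$ is never needed again. Second, an interval partly covers at most two blocks of each level, whereas a rectangle can partly cover many grid cells. Streaming algorithms with larger update times are known for deletions and for higher dimensions [3,11,17]. We leave open whether an equally short argument gives update time polylogarithmic in $U/\varepsilon$ in either setting.
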